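# A Short Lyapunov Proof of High-Probability Convergence for Distributed Composite Mirror Descent with Sub-Weibull Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed stochastic gradient methods often run with noise whose tails are heavier than Gaussian. Yu, Shi and Yuan proved high-probability rates for distributed composite stochastic mirror descent with sub-Weibull noise (DCSMD-SW), allowing nonsmooth objectives, time-varying networks and unbounded domains. We give a short, self-contained proof of their results under the same assumptions. One Lyapunov function collects the distance to the optimum, the disagreement between agents and the accumulated error. A second-order Taylor estimate bounds a single moment of this function, and Markov's inequality finishes the proof. No martingale concentration inequality, truncation or union bound is used, and all tail parameters $\theta\ge 1/2$ are treated together. The resulting rates also have fewer logarithmic factors in the time horizon.

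## I. Introduction

In distributed optimization, agents minimize a sum of private costs by alternating local steps with averaging over a network. Subgradient methods of this kind were analyzed in [2], their stochastic versions in [3], and composite mirror descent in [4]. Bounds in expectation say little about the tail of the error, so one also wants bounds that hold with probability $1-\delta$ and are polylogarithmic in $1/\delta$.

For sub-Gaussian noise, such bounds can be obtained from moment generating functions, as in [5] for one agent and [6] for networks. Under sub-Weibull noise these functions may be infinite. This case was studied for nonconvex stochastic gradient descent in [7], and for centralized mirror descent in [8], [9]. Yu, Shi and Yuan [1] treated distributed composite problems.

The proof in [1] follows the scheme of Eldowa and Paudice [8]. It divides the descent inequality by the running maximum of the distance to the optimum, estimates five sums separately, and recovers the running maximum by induction. The probabilistic inputs are a concentration inequality for sub-Weibull sums and the Freedman-type inequality of [7], which distinguishes three ranges of $\theta$. In all, it uses nine lemmas, seven propositions and ten failure probabilities.

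The contributions of this paper are as follows.

- We replace this argument by one pathwise recursion (Proposition 1) and one moment estimate (Proposition 2). The tail parameter is handled by the inequality $1+z^{2\theta}\le e^{2\theta z}$. Every lemma is proved, including the mixing estimate for the network.
- For every $\theta\ge1/2$, we obtain the rate $\mathcal O\big((\log\frac e\delta)^{2\theta}\log T/\sqrt T\big)$ with diminishing stepsizes and $\mathcal O\big((\log\frac e\delta)^{2\theta}/\sqrt T\big)$ with a known horizon. These hold for all agents simultaneously and imply the rates of [1].

The closest precedent for our method is Bach [10]. For centralized stochastic gradient descent with almost surely bounded gradients, he bounded the moments of the squared distance plus the accumulated error by expanding powers of the one-step recursion. Adding a disagreement term to a Lyapunov function is also a standard device, and Lemmas 1 and 2 below are standard estimates. What we add is the treatment of unbounded noise in Section V.

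**Notation.** We equip $\mathbb R^n$ with an arbitrary norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. The Euclidean norm is $\|\cdot\|_2$. The entries of a matrix $W$ are $[W]_{ij}$, an empty matrix product is the identity, and $a_+=\max\{a,0\}$.

## II. Problem setting

The agents $\mathcal V=\{1,\dots,m\}$ solve
$$
\min_{x\in\mathcal X}F(x)=\sum_{i=1}^mF_i(x),\qquad F_i=f_i+\psi_i .
$$
Here $\mathcal X\subset\mathbb R^n$ is closed, convex and possibly unbounded, all $f_i$ and $\psi_i$ are convex, and a minimizer $x^*$ exists.

Let $\mathcal F_t$ describe the history through step $t$. Agent $i$ holds a point $x_{i,t}$ and observes $\widehat g_{i,t}=g_{i,t}-\xi_{i,t}$, where $g_{i,t}\in\partial f_i(x_{i,t})$. The four assumptions are those of [1]. The first concerns the noise and does not require independence between agents.

**Assumption 1.** There are $\theta\ge1/2$ and $\kappa>0$ such that, for all $i,t$,
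$$
\mathbb E[\xi_{i,t}\mid\mathcal F_{t-1}]=0,\qquad
\mathbb E\big[\exp\{(\|\xi_{i,t}\|_*/\kappa)^{1/\theta}\}\mid\mathcal F_{t-1}\big]\le2 .
$$

Communication at time $t$ uses a given matrix $W_t$. We call $(j,i)$ an edge at time $t$ if $[W_t]_{ij}>0$.

**Assumption 2.** Each $W_t$ is doubly stochastic. Its diagonal entries and all its nonzero entries are at least $\eta\in(0,1)$. For some integer $B\ge1$, the edges occurring in each block of times $\{kB+1,\dots,(k+1)B\}$, $k\ge0$, form a strongly connected graph.

The network enters the bounds through
$$
\omega=\Big(1-\frac{\eta}{4m^2}\Big)^{-2},\qquad
\gamma=\Big(1-\frac{\eta}{4m^2}\Big)^{1/B},\qquad
\tau=\frac{2\omega}{1-\gamma}\ge2 .
$$

**Assumption 3.** At each point of $\mathcal X$, the function $f_i$ has subgradients, all of dual norm at most $G$. Each $\psi_i$ is $G_\psi$-Lipschitz on $\mathcal X$. Here $G,G_\psi>0$.

In particular, $f_i$ is $G$-Lipschitz. We put $L=G+G_\psi$.

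**Assumption 4.** The function $\Phi$ is differentiable and $\sigma$-strongly convex on $\mathcal X$. Its Bregman divergence $D(x\|y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$ is convex in $y$.

Strong convexity gives $D(x\|y)\ge\frac\sigma2\|x-y\|^2$.

## III. Main results and discussions

Starting from fixed points $x_{i,1}\in\mathcal X$, DCSMD-SW computes
$$
y_{i,t}=\sum_{j=1}^m[W_t]_{ij}x_{j,t},\qquad
x_{i,t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\widehat g_{i,t},x\rangle+\psi_i(x)+\frac1{\alpha_t}D(x\|y_{i,t})\Big\}.
$$
Thus $x_{i,t}$ and $y_{i,t}$ are $\mathcal F_{t-1}$-measurable. We write $S_T=\sum_{t=1}^T\alpha_t^2$. The first theorem is the general bound from which all the rates follow.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $\alpha_1\ge\dots\ge\alpha_T>0$ and $0<\delta<1$. Put $p=\lceil\log\frac1\delta\rceil$, $\nu=(4\theta p)^\theta\kappa$, and*
$$
A=\sum_{i=1}^m\Big[D(x^*\|x_{i,1})+2\alpha_1L\tau\|x_{i,1}\|\Big],\qquad
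M=\frac m\sigma(L+\nu)(L+\nu+2L\tau).
$$
*With probability at least $1-\delta$,*
$$
\sum_{t=1}^T\alpha_t\max_{\ell\in\mathcal V}\big[F(x_{\ell,t})-F(x^*)\big]\le e^2\,(A+6MS_T). \tag{1}
$$

The next two theorems concern the local averages
$$
\widetilde x_\ell^T=\frac1T\sum_{t=1}^Tx_{\ell,t},\qquad
\widehat x_\ell^T=\frac{\sum_{t=1}^T\alpha_tx_{\ell,t}}{\sum_{t=1}^T\alpha_t}.
$$
The constants in $\mathcal O(\cdot)$ do not depend on $T\ge2$ or $\delta\in(0,1)$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and $\alpha_t=1/\sqrt{t+1}$. With probability at least $1-\delta$, every agent $\ell$ satisfies*
$$
\max\{F(\widetilde x_\ell^T),F(\widehat x_\ell^T)\}-F(x^*)=\mathcal O\Big(\Big(\log\frac e\delta\Big)^{2\theta}\frac{\log T}{\sqrt T}\Big).
$$

**Theorem 3.** *Suppose Assumptions 1–4 hold and $\alpha_t=1/\sqrt T$. With probability at least $1-\delta$, every agent $\ell$ satisfies*
$$
F(\widetilde x_\ell^T)-F(x^*)=\mathcal O\Big(\Big(\log\frac e\delta\Big)^{2\theta}\frac1{\sqrt T}\Big).
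$$

The bounds in [1, Theorems 2 and 3] contain the term $(\log\frac T\delta)^{2\theta}(\log T)^2/\sqrt T$, and the bound in [1, Theorem 4] contains $(\log\frac T\delta)^{2\theta}/\sqrt T$. Hence they follow from Theorems 2 and 3. The choice $\Phi=\frac12\|\cdot\|_2^2$, $\psi_i=0$ gives [1, Corollary 1] on distributed stochastic gradient descent.

We now turn to the general bound [1, Theorem 1]. Let $d_1=\max_i\sqrt{D(x^*\|x_{i,1})}$, which must be positive for that statement to make sense. Its right-hand side is $\mathcal Y+\mathcal Z$, where
$$
\begin{aligned}
\mathcal Y={}&\frac1{d_1}\sum_{i}D(x^*\|x_{i,1})+B_1+B_5+B_9\Big(\log\frac{2T}\delta\Big)^{(\theta-1)_+}\log\frac1\delta\\
&+\Big[B_2+B_6+B_{10}+(B_3+B_7)\Big(\log\frac2\delta\Big)^\theta+(B_4+B_8)\Big(\log\frac{2T}\delta\Big)^\theta\Big]S_T,\\
\mathcal Z={}&\Big[B_{11}+B_{12}\Big(\log\frac2\delta\Big)^{2\theta}\Big]S_T .
\end{aligned}
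$$

**Corollary 1.** *Suppose Assumptions 1–4 hold, $\alpha_t\in(0,1)$ is non-increasing and $0<\delta<\frac1{10}$. With probability at least $1-10\delta$, every agent $\ell$ satisfies*
$$
\sum_{t=1}^T\alpha_t\big[F(x_{\ell,t})-F(x^*)\big]\le\mathcal Y+\mathcal Z, \tag{2}
$$
*where*
$$
B_1=e^2\sum_i\big[D(x^*\|x_{i,1})+2L\tau\|x_{i,1}\|\big],\quad
B_{11}=\frac{30e^2m\tau L^2}{\sigma},\quad
B_{12}=\frac{30e^2m\tau(4\theta)^{2\theta}\kappa^2}{\sigma},
$$
*and the other nine constants are zero.*

**Remark 1.** These constants differ from the values assigned in the proof in [1], and some change is necessary. Take $m=1$, $\mathcal X=\mathbb R$, $\Phi(x)=x^2/2$, $f_1(x)=|x-R|$, $\psi_1=0$, $x_{1,1}=0$, zero noise, $\alpha_t=1/2$ and $T=10$. As $R\to\infty$, the left side of (2) is $5R-\mathcal O(1)$. With the constants of [1], the right side is $R/\sqrt2+\mathcal O(1)$.

The reason is that the estimates in [1] concern the normalized sum. For the sum in (2) they yield $(\mathcal Y+\sqrt{\mathcal Z})^2$, and this square is what [1] uses to derive its rates. Theorem 1 also recovers this bound, with the constants of [1], up to a numerical factor. Those constants satisfy
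$$
\begin{aligned}
d_1(B_1+B_5)&\ge2L\tau\textstyle\sum_i\|x_{i,1}\|, &\qquad d_1(B_2+B_6)&\ge m\tau L^2/\sigma,\\
d_1(B_4+B_8)&\ge m\tau L(4\theta)^\theta\kappa/\sigma, & B_{12}&\ge m(4\theta)^{2\theta}\kappa^2/\sigma .
\end{aligned}
$$
At failure probability $10\delta$ we have $p\le\log\frac2\delta$. Since $M\le\frac m\sigma(3\tau L^2+2\tau L\nu+2\nu^2)$ and $d_1\le\mathcal Y$,
$$
A+6MS_T\le18d_1\mathcal Y+12\mathcal Z\le18(\mathcal Y+\sqrt{\mathcal Z})^2 .
$$
So nothing is lost in the dependence on the network, the noise or the initial points.

**Remark 2.** For one agent without a regularizer, and $\theta=1/2$ or $\theta\ge1$, the rate in Theorem 2 appears in [8]. For constant stepsizes, [8] gives a finer bound in that setting, in which the heavy-tailed term is of lower order in $T$. We do not claim that refinement.

## IV. Preliminary lemmas and basic estimates

Everything in this section holds along each sample path. We begin with the mixing estimate. Its proof is a condensed form of the argument of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [11].

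**Lemma 1.** *For $1\le s\le t$ and $i,j\in\mathcal V$, we have $\big|[W_{t-1}\cdots W_s]_{ij}-\frac1m\big|\le\omega\gamma^{t-s}$.*

*Proof.* Let $z\in\mathbb R^m$ have zero sum, and let it evolve by $z\mapsto W_kz$, which preserves the sum. Let $I_{i,k}$ be the smallest interval containing the values that agent $i$ averages at time $k$. By double stochasticity, and keeping only the two extreme values in each row,
$$
\|z\|_2^2-\|W_kz\|_2^2=\sum_{i,j}[W_k]_{ij}\big(z_j-[W_kz]_i\big)^2\ge\frac\eta2\sum_i|I_{i,k}|^2 .
$$

At the start of a block, label the agents so that $z_1\le\dots\le z_m$, and fix $l<m$. Until an edge joins $\{1,\dots,l\}$ and its complement, the values in these two groups stay at most $z_l$ and at least $z_{l+1}$, respectively. Such an edge occurs during the block. At its first occurrence, the receiving agent $i$ also uses its own value, so $I_{i,k}\supset[z_l,z_{l+1}]$. These gaps have disjoint interiors, so over the block $\|z\|_2^2$ decreases by at least
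$$
\frac\eta2\sum_{l<m}(z_{l+1}-z_l)^2\ge\frac\eta{2m}(z_m-z_1)^2\ge\frac\eta{2m^2}\|z\|_2^2 .
$$

Thus $\|z\|_2$ never increases, and each block multiplies it by at most $1-\eta/(4m^2)$. The times $s,\dots,t-1$ contain at least $(t-s)/B-2$ full blocks. Apply this to the $j$th coordinate vector minus $(\frac1m,\dots,\frac1m)$. ∎

For the mirror step, put
$$
\Delta_t=\max_{i,j}\|x_{i,t}-x_{j,t}\|,\qquad r_{i,t}=\|x_{i,t+1}-y_{i,t}\|,\qquad \Lambda_{i,t}=L+\|\xi_{i,t}\|_* .
$$

**Lemma 2.** *For all $i,\ell\in\mathcal V$, we have $r_{i,t}\le\alpha_t\Lambda_{i,t}/\sigma$ and*
$$
\begin{aligned}
&D(x^*\|x_{i,t+1})+\alpha_t\big[F_i(x_{\ell,t})-F_i(x^*)\big]\\
&\qquad\le D(x^*\|y_{i,t})+\alpha_t\big[\langle\xi_{i,t},y_{i,t}-x^*\rangle+\Lambda_{i,t}r_{i,t}+2L\Delta_t\big].
\end{aligned}\tag{3}
$$

*Proof.* Write $y=y_{i,t}$, $x^+=x_{i,t+1}$ and $\phi=\langle\widehat g_{i,t},\cdot\rangle+\psi_i$. The function $\phi$ is convex and $\Lambda_{i,t}$-Lipschitz. For $x\in\mathcal X$, optimality of $x^+$ along the segment towards $x$ gives
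$$
\begin{aligned}
\alpha_t[\phi(x)-\phi(x^+)]&\ge\langle\nabla\Phi(y)-\nabla\Phi(x^+),x-x^+\rangle\\
&=D(x\|x^+)+D(x^+\|y)-D(x\|y).
\end{aligned}
$$
Taking $x=y$ gives $\sigma r_{i,t}^2\le\alpha_t\Lambda_{i,t}r_{i,t}$, which is the first claim. Taking $x=x^*$ gives
$$
D(x^*\|x^+)+\alpha_t[\phi(y)-\phi(x^*)]\le D(x^*\|y)+\alpha_t\Lambda_{i,t}r_{i,t}.
$$
The points $y$, $x_{i,t}$ and $x_{\ell,t}$ are within $\Delta_t$ of one another. Hence $\psi_i(y)\ge\psi_i(x_{\ell,t})-G_\psi\Delta_t$ and
$$
\langle g_{i,t},y-x^*\rangle\ge f_i(x_{i,t})-f_i(x^*)-G\Delta_t\ge f_i(x_{\ell,t})-f_i(x^*)-2G\Delta_t .
$$
Substituting these two bounds into $\phi(y)-\phi(x^*)$ proves (3). ∎

## V. Deriving the core moment bound

In this section $p,\nu,A,M$ are as in Theorem 1, and $\alpha_{T+1}=\alpha_T$.

### A. One recursion for the whole network

Define a discounted record of the agents' displacements by
$$
N_1=\tau\sum_i\|x_{i,1}\|,\qquad N_{t+1}=\gamma N_t+\tau\sum_ir_{i,t}.
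$$
Our Lyapunov function is
$$
V_t=\sum_iD(x^*\|x_{i,t})+2L\alpha_tN_t+\sum_{s<t}\alpha_s\max_\ell\big[F(x_{\ell,s})-F(x^*)\big].
$$
Its three terms are nonnegative and $\mathcal F_{t-1}$-measurable. Also $V_1=A$, and $V_{T+1}$ dominates the left side of (1). Put
$$
\zeta_t=\alpha_t\sum_i\langle\xi_{i,t},y_{i,t}-x^*\rangle,\qquad
H_{i,t}=\frac{\|\xi_{i,t}\|_*^2}{\nu^2},\qquad
H_t=\frac1m\sum_iH_{i,t},\qquad
b_t=M\alpha_t^2 .
$$

**Proposition 1.** *For $1\le t\le T$,*
$$
V_{t+1}\le V_t+\zeta_t+b_t(1+H_t)\qquad\text{and}\qquad\zeta_t^2\le2b_tH_tV_t . \tag{4}
$$

*Proof.* Let $q_{j,1}=x_{j,1}$ and $q_{j,s+1}=x_{j,s+1}-y_{j,s}$. Then $x_{i,t}=\sum_{s\le t}\sum_j[W_{t-1}\cdots W_s]_{ij}\,q_{j,s}$, so Lemma 1 gives
$$
\Delta_t\le2\omega\sum_{s\le t}\gamma^{t-s}\sum_j\|q_{j,s}\|=(1-\gamma)N_t=N_t-N_{t+1}+\tau\sum_ir_{i,t}. \tag{5}
$$
Convexity of $D(x^*\|\cdot)$ and double stochasticity give
$$
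\sum_iD(x^*\|y_{i,t})\le\sum_iD(x^*\|x_{i,t}). \tag{6}
$$
Sum (3) over $i$, with $\ell$ maximizing $F(x_{\ell,t})$. By (5), (6) and $\alpha_{t+1}\le\alpha_t$,
$$
V_{t+1}-V_t-\zeta_t\le\alpha_t\sum_i(\Lambda_{i,t}+2L\tau)r_{i,t}\le\frac{\alpha_t^2}\sigma\sum_i(\Lambda_{i,t}+2L\tau)\Lambda_{i,t}.
$$
Since $\Lambda_{i,t}\le(L+\nu)\sqrt{1+H_{i,t}}$, the right side is at most $b_t(1+H_t)$. Finally, the Cauchy–Schwarz inequality, strong convexity and (6) give
$$
\zeta_t^2\le\alpha_t^2\cdot m\nu^2H_t\cdot\sum_i\|y_{i,t}-x^*\|^2\le\frac{2m\nu^2\alpha_t^2}{\sigma}H_tV_t\le2b_tH_tV_t.\qquad∎
$$

### B. One moment of the noise

The scale $\nu$ was chosen for the following estimate. After it, $\theta$ plays no further role.

**Lemma 3.** $\mathbb E[(1+H_t)^{2p}\mid\mathcal F_{t-1}]\le2$.

*Proof.* Since $2\theta\ge1$, we have $1+z^{2\theta}\le(1+z)^{2\theta}\le e^{2\theta z}$ for $z\ge0$. With $z=(\|\xi_{i,t}\|_*/\nu)^{1/\theta}$, this gives
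$$
(1+H_{i,t})^{2p}\le e^{4\theta pz}=\exp\{(\|\xi_{i,t}\|_*/\kappa)^{1/\theta}\}.
$$
Average over $i$, and use convexity of $h\mapsto(1+h)^{2p}$ and Assumption 1. ∎

### C. One moment of the Lyapunov function

On an unbounded domain, $\zeta_t$ can grow like $\sqrt{V_t}$. We therefore add a deterministic shift to $V_t$ and estimate relative increments, which are then bounded in terms of the noise alone.

**Proposition 2.** *With $b=\sum_{t=1}^Tb_t=MS_T$, we have $\mathbb E[V_{T+1}^p]\le e^p(A+6b)^p$.*

*Proof.* Let $U_t=V_t+5b+\sum_{s=t}^Tb_s$, so that $U_1=A+6b$ and $U_t\ge\max\{V_t,5b\}$. Fix $t\le T$ and put
$$
\beta=\frac{b_t}{5b},\qquad u=\frac{\zeta_t}{U_t},\qquad w=\sqrt{\beta H_t}.
$$
By (4),
$$
0<\frac{U_{t+1}}{U_t}\le1+u+w^2,\qquad|u|\le2w .
$$

The coefficients of the polynomial $P(s)=(1+us+w^2s^2)^p$ are therefore bounded in absolute value by those of $(1+ws)^{2p}$. Hence $P''\le4p^2w^2(1+w)^{2p}$ on $[0,1]$, and Taylor's formula gives
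$$
P(1)\le1+pu+2p^2w^2(1+w)^{2p}.
$$
We separate the stepsize from the noise by the Cauchy–Schwarz and Bernoulli inequalities:
$$
(1+w)^2\le(1+\beta)(1+H_t),\qquad pw^2=\beta\,pH_t\le\beta(1+H_t)^p .
$$
It follows that
$$
\Big(\frac{U_{t+1}}{U_t}\Big)^p\le1+pu+2p\beta\,e^{p\beta}(1+H_t)^{2p}.
$$

The variable $u$ is integrable because $|u|\le2w$. It has conditional mean zero because it is linear in the $\xi_{i,t}$, with $\mathcal F_{t-1}$-measurable coefficients. By Lemma 3,
$$
\mathbb E[U_{t+1}^p\mid\mathcal F_{t-1}]\le(1+4p\beta e^{p\beta})\,U_t^p\le e^{5p\beta}\,U_t^p=e^{pb_t/b}\,U_t^p .
$$
Iterating over $t=1,\dots,T$ gives $\mathbb E[U_{T+1}^p]\le e^pU_1^p$. Since $0\le V_{T+1}\le U_{T+1}$, the claim follows. ∎

## VI. Proofs of main theorems

*Proof of Theorem 1.* By Proposition 2 and Markov's inequality,
$$
\mathbb P\big\{V_{T+1}>e^2(A+6MS_T)\big\}\le e^{-p}\le\delta .
$$
The left side of (1) is at most $V_{T+1}$. ∎

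For the remaining proofs, note that $\tau\ge2$ gives
$$
M\le\frac m\sigma(1+2\tau)(L+\nu)^2\le\frac{5m\tau}\sigma\big(L^2+(4\theta p)^{2\theta}\kappa^2\big). \tag{7}
$$

*Proof of Theorems 2 and 3.* In both averages, the weight of $x_{\ell,t}$ is at most $\alpha_t/(T\alpha_T)$. On the event (1), convexity of $F$ therefore bounds the error of both averages, for every $\ell$, by
$$
\frac{e^2(A+6MS_T)}{T\alpha_T}.
$$
Here $A=\mathcal O(1)$. Also $M=\mathcal O((\log\frac e\delta)^{2\theta})$, by (7) and $p\le\log\frac e\delta$. If $\alpha_t=1/\sqrt{t+1}$, then $S_T\le\log(T+1)$ and $T\alpha_T\ge\sqrt{T/2}$. If $\alpha_t=1/\sqrt T$, then $S_T=1$ and $T\alpha_T=\sqrt T$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with failure probability $10\delta$, so that $p\le\log\frac2\delta$. Then $e^2A\le B_1$, and (7) gives $6e^2MS_T\le\mathcal Z$. ∎

## VII. Conclusions and discussions

The high-probability theory of DCSMD-SW follows from the scalar recursion (4) and a bound on one moment of order $\lceil\log\frac1\delta\rceil$. The term $N_t$ absorbs the network error along each path, and the deterministic shift removes the need for a separate bound on the iterates. Proposition 2 uses only (4), the centering of $\zeta_t$ and Lemma 3, so it applies to any other method with these three properties. It would be interesting to know whether an equally short argument gives a distributed version of the finer constant-stepsize bound of [8].
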